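# Asymptotic Lower Bounds on Regret and Identification Error for Clustering-Based Double Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wang and Li learn a decision-maker's preferences by running double Thompson sampling on $K$ clusters of solutions. They prove $\mathcal O(K^2\log T)$ regret under tight clustering, and return the cluster with the best upper confidence Copeland score. We determine how far this guarantee can be improved for a fixed instance as $T\to\infty$. We assume that no winning probability between clusters is $0$, $1/2$ or $1$ and, if no cluster beats all others, that the superiors of each cluster beat it with distinct probabilities. We prove an explicit lower bound on the number of duels of every pair. It is exact except for certain pairs involving a cluster within two wins of a unique winner. Under tight clustering with constant margins, the coefficient of $\log T$ in the regret is $\Theta(K)$. Without tight clustering it can be $\Theta(K^2)$ where another algorithm achieves $\mathcal O(K)$. The same analysis shows that the output rule fails. Under tight clustering, at least $K-3$ clusters eventually tie for the best score forever.

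## 1 Introduction

A multi-objective problem has many efficient solutions, and a human decision-maker (DM) must choose among them. Preference-based evolutionary multi-objective optimization (PBEMO) interleaves this choice with the search. Its `consultation` module spends the scarcest resource, the DM's attention.

Huang, Wang and Li [1] proposed a model-free consultation algorithm, C-DTS. It groups the population into $K$ clusters and treats them as arms of double Thompson sampling (DTS) [2]. Their analysis leaves two questions open.

- **Regret.** Their bound charges order $\log T$ duels to every pair of clusters. A refined bound for DTS [2] charges fewer pairs, and has itself been suspected of being loose [3]. Neither says which pairs the algorithm actually pays for.
- **Identification.** C-DTS returns a maximizer of the upper confidence Copeland score. A regret bound does not say whether this is the right cluster.

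This paper answers both questions for fixed instances and large budgets, under the non-degeneracy Assumptions 3.1 and 3.2.

- We give a lower bound on the duels of each pair, with a matching upper bound outside an explicit set of exceptional pairs (Theorem 3.4). When that set is empty, this gives the exact regret constant of C-DTS and of DTS. We also evaluate the exceptional pairs for a class of total orders that includes Bradley–Terry matrices (Theorem 3.7).
- With constant margins, the bound of [1] can be lowered by a factor of order $K$ under tight clustering, and no further (Corollary 3.5). Without tight clustering its order is attained, even where C-DTS is a factor of order $K$ from optimal (Section 4.1).
- Under tight clustering and uniform tie-breaking, the returned cluster is wrong with asymptotic probability at least $1-1/(K-3)$, for $K\ge4$. A separate confidence parameter in the output step repairs this on all such instances exactly when it is at most $1/(4\log2)$ (Theorem 3.6).

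Appendix A discusses related work and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Consultation as a Dueling Bandit

A duel between clusters $i$ and $j$ shows the DM a fresh uniformly random solution from each. Outcomes are independent, and $i$ wins with a fixed probability $p_{ij}=1-p_{ji}$. We call clusters *arms*. Every matrix $\mathrm P=[p_{ij}]$ can occur, since all solutions of a cluster may behave alike.

Arm $j$ is a *superior* of $i$ if $p_{ji}>1/2$. Let $L_i$ be the number of superiors of $i$, and put $L=\min_iL_i$ and $k_i=L_i-L$. The arms with $k_i=0$ are the (Copeland) *winners*.

Tight clustering [1] asks that the solutions of the best cluster beat those of the other clusters. We use only its consequence $L=0$. In that case the winner is unique, and we label it $1$.

**Definition 2.1.** Playing $(i,j)$ costs $r_{ij}=(k_i+k_j)/(2(K-1))$. The regret $R_T$ is the expected total cost of the first $T$ rounds.

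This is the regret used in [1, 2].

### 2.2 The C-DTS Algorithm

Fix $\alpha>1/2$. Before round $t$, let $b_{ij}$ count the wins of $i$ over $j$, and let $n_{ij}(t)=b_{ij}+b_{ji}$. We say that $j$ is *certified* against $i$ if $n_{ij}(t)\ge1$ and

$$
\frac{b_{ji}}{n_{ij}(t)}-\sqrt{\frac{\alpha\log t}{n_{ij}(t)}}\ \ge\ \frac12. \tag{1}
$$

We count equality as a certificate in every step. It cannot occur for rational $\alpha$, such as the value $0.6$ in [1].

Let $z_i(t)$ be the number of arms certified against $i$. Let $\mathcal C_t$ be the set of arms that minimize $z_i(t)$. These are the maximizers of the upper confidence Copeland score.

**Step 1: Choose the host.** For each pair $i<j$, draw $\theta_{ij}\sim\mathrm{Beta}(b_{ij}+1,b_{ji}+1)$ independently, and set $\theta_{ji}=1-\theta_{ij}$. The host is the arm $i\in\mathcal C_t$ with the fewest *sampled losses* $\theta_{ij}<1/2$. Ties are broken uniformly.

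**Step 2: Choose the challenger.** For each $j$ not certified against the host $i$, draw a fresh $\theta'_{ji}\sim\mathrm{Beta}(b_{ji}+1,b_{ij}+1)$. Set $\theta'_{ii}=1/2$. The arm with the largest value duels the host. If it is the host itself, the round is a *self-duel*.

**Step 3: Output.** When the budget $T$ is spent, return a member of $\mathcal C_T$.

Steps 1 and 2 do not depend on $T$, so one infinite run describes all budgets.

## 3 Main Results

**Assumption 3.1.** For all $i\ne j$, $p_{ij}\notin\{0,1/2,1\}$.

**Assumption 3.2.** If $L\ge1$, then for each $i$ the values $p_{ji}$ of its superiors $j$ are distinct.

Assumption 3.2 is vacuous under tight clustering. Write $\Delta_{ij}=|p_{ij}-1/2|$ for the margin, and define

$$
A_{ij}=\frac{\alpha}{\Delta_{ij}^2},\qquad B_{ij}=\frac1{D_{\mathrm{KL}}(p_{ij}\,\|\,1/2)}.
$$

A certificate at round $t$ needs about $A_{ij}\log t$ duels. Thompson sampling stops doubting a pair after about $B_{ij}\log t$ duels. Pinsker's inequality gives $B_{ij}\le1/(2\Delta_{ij}^2)<A_{ij}$.

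**Definition 3.3.** List the superiors $j$ of $i$ by decreasing $p_{ji}$. The first $L$ form the *head* of $i$, and the other $k_i$ form its *tail*. The first arm of the tail is the *pivot*. Arm $i$ is a *close rival* if the winner is unique and $k_i\in\{1,2\}$. A pair is *exceptional* if it joins a close rival to an arm in its tail.

For each pair, with $j$ the superior of $i$, set

$$
\lambda_{ij}=\begin{cases}
A_{ij}&\text{if $j$ is in the head of $i$},\\
B_{ij}&\text{if $j$ is a winner in the tail of $i$},\\
B_{ij}&\text{if $j$ is the pivot of $i$ and the tail contains no winner},\\
0&\text{otherwise}.
\end{cases}
$$

Let $\Lambda=\sum_{\{i,j\}}r_{ij}\lambda_{ij}$.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, almost surely every pair satisfies*

$$
\lambda_{ij}\le\liminf_{T\to\infty}\frac{n_{ij}(T)}{\log T}\le\limsup_{T\to\infty}\frac{n_{ij}(T)}{\log T}\le A_{ij},
$$

*and $n_{ij}(T)/\log T\to\lambda_{ij}$ for every pair that is not exceptional. Moreover,*

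$$
\Lambda\le\liminf_{T\to\infty}\frac{R_T}{\log T}\le\limsup_{T\to\infty}\frac{R_T}{\log T}\le\Lambda+\sum_{\{i,j\}\text{ exceptional}}r_{ij}(A_{ij}-\lambda_{ij}).
$$

*In particular, $R_T/\log T\to\Lambda$ if there are several winners, or if the winner leads by at least three wins.*

**Remark 1.** *Once the winners have their $L$ losses certified, any arm with fewer certificates takes priority over them. So every arm must maintain $L$ certificates, however poor it is. An arm that is not a close rival never keeps an $(L+1)$-st certificate, because sampling loses interest at $B_{ij}\log t$ duels. The first effect makes the regret large when $L$ is large. The second defeats Step 3.*

**How far can the regret bound be lowered?** When $L=0$, every other arm has the winner in its tail, so only the winner's pairs have $\lambda_{ij}>0$.

**Corollary 3.5.** *Suppose that Assumption 3.1 holds, $L=0$, and all margins are at least $\Delta$. Then*

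$$
\Lambda=\sum_{j\ne1}\frac{L_jB_{1j}}{2(K-1)}\in\Big[\frac K{4\log2},\ \frac K{8\Delta^2}\Big],
$$

*and every limit point of $R_T/\log T$ lies in $[\Lambda,\ \Lambda+6\alpha/\Delta^2]$.*

**Remark 2.** *Suppose that all margins are equal, the solutions of each cluster behave alike, and there is no close rival. The coefficient of $\log T$ in [1] is then at least $\binom K2(A+B)$. The true coefficient is $KB/4$, which does not depend on $\alpha$.*

**What does Step 3 return?** The confidence scores end up separating almost nothing.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold.*

1. *Almost surely, for all but $\mathcal O(\log T)$ of the budgets $t\le T$, the set $\mathcal C_t$ contains every arm that is not a close rival. If $L=0$, this holds for all large $t$.*
2. *Let $L=0$ and $K\ge4$, and let Step 3 break ties uniformly. Then*
$$
\limsup_{T\to\infty}\ \mathbb P(\text{Step 3 returns the winner})\le\frac1{K-3}.
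$$
*If there is no close rival, the output converges in distribution to a uniformly random arm.*
3. *Let Step 3 use its own parameter $\alpha'>0$ in (1). Its success probability tends to one on every instance with $L=0$ if and only if $\alpha'\le1/(4\log2)\approx0.361$.*

**Remark 3.** *The regret analysis of [1] requires $\alpha>1/2$, so no parameter that it allows can also serve Step 3.*

**Are close rivals a real exception?** They are. The runner-up can inherit duels whenever the winner is doubted against some other arm.

**Theorem 3.7.** *Let Assumption 3.1 hold with $K\ge3$, $p_{ij}>1/2$ for all $i<j$, and $p_{13}>p_{23}$. Put $h=\frac14B_{13}+\frac12\sum_{j\ge4}B_{1j}$. Then almost surely*

$$
\frac{n_{12}(T)}{\log T}\to\mu:=\operatorname{median}\{B_{12},\,h,\,A_{12}\},
$$

*and $n_{ij}(T)/\log T\to\lambda_{ij}$ for all other pairs. Consequently $R_T/\log T\to\Lambda+r_{12}(\mu-B_{12})$.*

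## 4 Examples

### 4.1 Quadratic Regret Where Linear Regret Is Possible

Let $K=4m+2$ with $m\ge3$. Arms $2,\dots,K$ form a regular tournament, so each loses to $2m$ of the others. Arm $1$ loses to exactly $m$ arms. Choose distinct margins in $[\Delta,2\Delta]$, where $\Delta<1/4$.

Here $L=m$, and $k_i\in\{m,m+1\}$ for $i\neq1$. There is no close rival. Each of the $4m+1$ non-winners has at least $m-1$ non-winners in its head, and each such pair has $r_{ij}\ge m/(4m+1)$. Theorem 3.4 gives

$$
\lim_{T\to\infty}\frac{R_T}{\log T}\ge\frac{\alpha\,m(m-1)}{4\Delta^2}=\Omega(K^2/\Delta^2).
$$

Compare this with ECW-RMED [5]. Consider the linear program that minimizes $\sum r_{ij}B_{ij}x_{ij}$ over $x_{ij}\in[0,1]$, subject to two constraints:

- $x_{1j}=1$ whenever $1$ beats $j$;
- for each $i\ne1$, any $k_i+1$ superiors $j\ne1$ of $i$ satisfy $\sum_jx_{ij}\ge1$.

If the minimizer is unique, as it is for almost every choice of margins, then [5] bounds the coefficient of $\log T$ for ECW-RMED by the optimal value. Taking $x_{ij}=1/(m+1)$ between non-winners is feasible and costs at most $3K/(2\Delta^2)$. Hence C-DTS is asymptotically a factor $\Omega(K)$ from optimal.

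### 4.2 Bradley–Terry Preferences and the Fifth Cluster

Consider any algorithm with subpolynomial regret on all instances with $L=0$. By [4], each $i\ne1$ satisfies

$$
\sum_{j\text{ superior of }i}\mathbb E\,n_{ij}(T)/B_{ij}\ge(1-o(1))\log T.
$$

If the winner is the strongest superior of every arm, this implies regret at least $(\Lambda-o(1))\log T$.

Bradley–Terry matrices with distinct utilities have this property and satisfy the hypotheses of Theorem 3.7. On them, C-DTS meets the lower bound exactly when $h\le B_{12}$. Since $B_{1j}$ decreases in $j$, this always holds for $K\in\{3,4\}$. For every $K\ge5$ it fails when the non-winners have nearly equal utilities, because then $h/B_{12}$ approaches $(2K-5)/4>1$.

## 5 Limitations

- The results are asymptotic for a fixed instance. They do not say how large the budget must be.
- Theorem 3.6 concerns the returned cluster. The framework of [1] also passes win and loss counts to the optimizer, and we make no claim about the whole pipeline. No tie-breaking rule for Step 3 is specified in [1], and one that uses the data could avoid the failure.
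- Outside Theorem 3.7, exceptional pairs are only bracketed. Tied superiors are not covered when $L\ge1$.

## 6 Conclusion

Under our non-degeneracy assumptions, the long-run cost of C-DTS is governed by the number of clusters that beat the winner. With constant margins, the cost is linear in $K$ when this number is zero, and it can be quadratic when this number is proportional to $K$. In both cases the algorithm stops comparing most clusters before its confidence bounds can exclude them. The sampling rule and the output rule therefore need separate calibration.

## Appendix A Related Works

### A.1 Double Thompson sampling

The closest result is Theorem 1 of Wu and Liu [2], an upper bound under a no-tie condition. Its coefficient of $\log T$ charges:

- $4A_{ij}$ for each loss of a winner;
- $(1+\epsilon)B_{ij}$ for each win of a winner;
- $4A_{ij}$ for each of the $L+1$ strongest superiors of a non-winner.

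The idea of ranking superiors by strength is theirs. Theorem 3.4 shows which of these charges are incurred, and with what constants. We know of no earlier exact regret constant for DTS, and no earlier analysis of the output rule of [1].

### A.2 Other bandit algorithms

Lower bounds valid for all consistent algorithms appear in [4, 5]. Section 4.1 shows that they can underestimate the regret of DTS by a factor of order $K$. For $L=0$, other algorithms already achieve regret linear in $K$ [3, 4, 6].

Laws of large numbers for Thompson sampling with ordinary rewards appear in [8, 9, 10], and the scale $B_{ij}\log T$ is their analogue here. Lemma B.1 is a pathwise version of the coarse analysis in [2], and it uses the probability comparison of [7].

## Appendix B Derivation and Theoretical Analysis

### B.1 Basic estimates

Give each pair $e$ an infinite sequence of independent outcomes in advance. A Thompson sample *flips* $e$ if it favors the inferior arm. Suppose that the superior wins $w$ of the first $n$ duels. By the beta–binomial identity, the flip probability is

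$$
q_e[n]=\mathbb P\big(\mathrm{Bin}(n+1,\tfrac12)>w\ \big|\ w\big)\in[2^{-n-1},\,1-2^{-n-1}].
$$

The strong law and Stirling's formula give, almost surely,

$$
q_e[n]=\exp\big(-(1+o(1))\,n/B_e\big). \tag{2}
$$

In particular, $\gamma:=\prod_e\inf_n(1-q_e[n])>0$. Write $q_e(t)=q_e[n_e(t)]$. The strong law also shows that

$$
n_e(t)\ge(A_e-o(1))\log t\quad\text{whenever the superior of $e$ is certified at round $t$}. \tag{3}
$$

We use Lévy's extension of the Borel–Cantelli lemmas [11, Theorem 12.15]. For adapted events $E_t$, almost surely,

$$
\sum_{t\le T}\mathbb I(E_t)=(1+o(1))\sum_{t\le T}\mathbb P(E_t\mid\text{past})+\mathcal O(1). \tag{4}
$$

For events about the challenger, the past may include the current host.

From now on, $o(\cdot)$ and $\mathcal O(\cdot)$ hold almost surely, with constants that may depend on the run. *Late* means after some almost surely finite round. Counts of rounds refer to the first $T$ rounds.

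Call a round *idle* if it is a self-duel of a winner whose $L$ superiors are all certified. Let $Q(T)$ count the rounds that are not idle.

**Lemma B.1.** *There are a constant $C$ and a random variable $V$ with $\mathbb EV<\infty$ such that $Q(T)\le C\log(T+1)+V$ for all $T$. Moreover, almost surely:*

*(a) in late rounds only superiors are certified, and every self-duel is idle;*

*(b) for each $\varepsilon>0$, a late round flips $e$, in either step, only if $n_e(t)\le(1+\varepsilon)B_e\log t$;*

*(c) $n_e(T)\le(A_e+o(1))\log T$.*

*Proof.* Let $V$ count three kinds of rounds.

*Rounds in which an inferior is certified.* By Hoeffding's inequality, the first $n$ outcomes of $e$ give such a certificate at round $t$ with probability at most $\exp(-2n\Delta_e^2)\,t^{-2\alpha}$. This is summable over $n$ and $t$.

*Other non-idle self-duels.* In such a round the winners have at most $L$ certificates against them, so the host $i$ has $z_i\le L$. It therefore has an uncertified superior $j$.

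Let $q$ be the flip probability of $\{i,j\}$. Let $\rho$ be the probability that all other eligible samples in Step 2 are below $1/2$. A self-duel has probability $q\rho$, while $j$ is chosen with probability at least $(1-q)\rho$. The pair is dueled at most once at each count $n$. So the expected number of these self-duels at count $n$ is at most $\mathbb E\big[q[n]/(1-q[n])\big]$.

This is summable in $n$. Put $p=p_{ji}$. For $w<n/2$, use $1-q[n]\ge\binom nw2^{-n-1}$. These values contribute at most

$$
\sum_{w<n/2}2^{n+1}p^w(1-p)^{n-w}\le2(n+1)\big(4p(1-p)\big)^{n/2}.
$$

For $w\ge n/2$ we have $q[n]\le1/2$. These values contribute at most $2\,\mathbb Eq[n]$, which decays exponentially by Hoeffding's inequality.

*Duels of a pair with $n_e(t)\ge C_1\log(t+1)$,* for a large constant $C_1$. Except with probability $\mathcal O(t^{-2})$, the empirical mean at every such count is within $\Delta_e/2$ of the truth. Then the superior is certified and cannot be the challenger. The inferior can be the challenger only through a flip, which has probability at most $\exp(-n_e(t)\Delta_e^2/2)\le t^{-2}$.

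Thus $\mathbb EV<\infty$. Each pair accounts for at most $C_1\log(T+1)+1$ further rounds. This proves the bound on $Q(T)$ and (a).

For (b), equation (2) gives $q_e(t)\le t^{-1-\varepsilon/2}$ in late rounds with $n_e(t)>(1+\varepsilon)B_e\log t$. Now apply (4).

For (c), consider a late duel of $e$. If the challenger is the superior, it is uncertified, so $n_e(t)\le(A_e+o(1))\log t$. Otherwise $e$ is flipped and (b) applies. ∎

Part (b) has two consequences. First, by (3) and $B_e<A_e$, certified pairs are not flipped in late rounds. Second,

$$
\text{if all but $o(\log T)$ duels of $e$ occur in rounds that flip $e$, then } n_e(T)\le(B_e+o(1))\log T. \tag{5}
$$

**Lemma B.2.** *Almost surely, if arm $i$ hosts infinitely often, then every pair containing $i$ is dueled infinitely often. For each non-winner $i$, in all but $o(\log T)$ of the rounds that it hosts, the challenger is a strongest uncertified superior of $i$.*

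*Proof.* Suppose that $i$ hosts infinitely often and $\{i,j\}$ is dueled finitely often. Then $j$ is eventually uncertified and has a fixed posterior.

Choose $y<1$ larger than all entries of $\mathrm P$. For every other opponent $l$, the probability of $\theta'_{li}<y$ is positive at each count and tends to one as the count grows. It is therefore bounded below along the run. The probability of $\theta'_{ji}>y$ is eventually a positive constant. So $j$ is chosen with probability bounded below whenever $i$ hosts a late round, which contradicts (4).

For the second claim we may assume that $i$ hosts infinitely often. All its posteriors then concentrate at the true values. A late host has $z_i\le L<L_i$, so it has an uncertified superior. The conditional probability of choosing anything other than a strongest one tends to zero. Since $i$ hosts $\mathcal O(\log T)$ rounds, (4) finishes the proof. ∎

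### B.2 Proof of Theorem 3.4

The general upper bound $A_{ij}$ is Lemma B.1(c). The rest takes five steps.

**Step 1: Lower bounds for pairs that contain a winner.** Let $\pi_t$ be the conditional probability that round $t$ is not idle. Lemma B.1 and (4) give $\sum_{t\le T}\pi_t=\mathcal O(\log T)$. For each large $T$ we can thus choose a *calm* round $t\in[T/2,T]$, meaning one with $\pi_t\le T^{-1+o(1)}$.

Consider any late round with $\pi_t<1$. Some winner with $L$ certificates against it belongs to $\mathcal C_t$. Hence

$$
z_i(t)\ge L\ \text{ for all }i,\qquad\mathcal C_t=\{i:z_i(t)=L\}\ \text{ contains every winner}. \tag{6}
$$

At a calm round, (3) and (6) give the lower bound $A_e$ for every loss $e$ of a winner.

Let $\mathcal W$ be the set of pairs whose superior is a winner. With probability at least $\gamma$, the host-selection samples flip nothing. Under (6), each winner then hosts with probability at least $1/K$. If the challenger-selection samples flip one of its wins, the round is not idle. So in every late round

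$$
q_e(t)\le K\pi_t/\gamma\qquad(e\in\mathcal W),
$$

the case $\pi_t=1$ being trivial.

At calm rounds, this and (2) give $n_e(T)\ge(B_e-o(1))\log T$. Applying (2) again, and also summing the last display, we obtain

$$
q_e(t)\le t^{-1+o(1)},\qquad\sum_{t\le T}q_e(t)=\mathcal O(\log T)\qquad(e\in\mathcal W). \tag{7}
$$

Samples of different pairs are conditionally independent. So (4), (7) and Lemma B.2 give two facts about the host-selection samples.

- **(F1)** A late round flips at most one pair of $\mathcal W$.
- **(F2)** If $i$ hosts infinitely often, only $o(\log T)$ rounds flip both a pair of $\mathcal W$ and a different pair containing $i$.

**Step 2: When a non-winner can host.** Call a round *voluntary* for a non-winner $i$ if $i$ hosts and its whole head is certified. When $L=0$, every round hosted by $i$ is voluntary.

In a late voluntary round, $z_i=L$, all winners belong to $\mathcal C_t$, and the head pairs of $i$ are not flipped. So the sampled losses of $i$ number at least $L$ plus its unflipped tail pairs. Those of a winner number at most $L$ plus its flipped wins. By (F1), one of the following holds:

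1. all tail pairs of $i$ are flipped;
2. the winner is unique, one of its wins is flipped, and all but one of the tail pairs of $i$ are flipped.

Suppose that $i$ is not a close rival. In case 2 we have $k_i\ge3$, so at least two tail pairs are flipped. By (F2), this accounts for $o(\log T)$ rounds. If $k_i\ge2$ and the tail contains a winner, (F2) also covers case 1. We conclude the following, which is trivial if $i$ hosts finitely often.

- **(F3)** Let $i$ be a non-winner that is not a close rival. All but $o(\log T)$ of its voluntary rounds flip its pivot pair. If $k_i\ge2$ and its tail contains a winner, it has only $o(\log T)$ voluntary rounds.

**Step 3: Upper bounds for tail pairs.** Let $j$ be in the tail of $i$. The following statements about duels of $\{i,j\}$ hold even if $i$ is a close rival.

(i) Those hosted by $j$ require a flip. If $j$ is not a winner, they number $o(\log T)$ by Lemma B.2.

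(ii) Those hosted by $i$ in non-voluntary rounds number $o(\log T)$. There are none if $L=0$. Otherwise a strictly stronger head arm is uncertified, and Lemma B.2 applies.

(iii) If $L\ge1$ and $j$ is not the pivot, those in voluntary rounds of $i$ number $o(\log T)$. In late voluntary rounds the strictly stronger pivot is uncertified, so Lemma B.2 applies again.

Now suppose that $i$ is not a close rival.

If $k_i\ge2$ and the tail contains a winner, combine (i), (ii), (F3) and (5). They give the upper bound $B_{ij}$ when $j$ is a winner, and $0$ otherwise.

In the remaining case, either $k_i=1$ or the tail contains no winner. This forces $L\ge1$. The pivot has $\lambda_{ij}=B_{ij}$, and its upper bound follows from (i), (ii), (F3) and (5). Any other tail arm is a non-winner and has $o(\log T)$ duels with $i$, by (i)–(iii).

Head pairs are covered by Lemma B.1(c). So $\limsup n_{ij}(T)/\log T\le\lambda_{ij}$ for every non-exceptional pair.

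**Step 4: The remaining lower bounds.** Fix a non-winner $i$, and take a calm round $t\in[T/2,T]$.

*Head pairs.* If the head of $i$ is certified at $t$, use (3). Otherwise (6) shows that some tail pair $e$ of $i$ is certified, so $n_e(t)\ge(A_e-o(1))\log T$.

Fix a small $\varepsilon>0$. Consider the duels of $e$ before round $t$ at counts above $(1-\varepsilon)A_e\log T$. There are $\Omega(\log T)$ of them. By Lemma B.1(b), none involves a flip of $e$, so $i$ hosts them all. By (ii), one of them occurs in a voluntary round $t'$.

Lemma B.1(c) gives $\log t'\ge(1-\varepsilon-o(1))\log T$, and the whole head is certified at $t'$. Apply (3) at $t'$ and let $\varepsilon\to0$.

*The pivot, when the tail contains no winner.* Here $L\ge1$. By (i)–(iii), the other tail pairs have $o(\log T)$ duels. So they are uncertified at $t$, and their flip probabilities are $T^{-o(1)}$.

If the pivot is certified at $t$, then (3) suffices. Otherwise $z_i(t)=L$ and $i\in\mathcal C_t$. Suppose that the host-selection samples flip exactly the tail pairs of $i$. Then $i$ has $L$ sampled losses and no arm has fewer. Therefore

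$$
T^{-1+o(1)}\ge\pi_t\ge\frac\gamma K\prod_{e\text{ tail pair of }i}q_e(t)=T^{-o(1)}\,q_{\mathrm{pivot}}(t).
$$

By (2), the pivot pair has at least $(B_{ij}-o(1))\log T$ duels. Together with Step 1, this proves every lower bound.

**Step 5: Regret.** By Lemma B.1(a), the realized cost is $\sum r_{ij}n_{ij}(T)+\mathcal O(1)$. It is also at most $Q(T)$. After division by $\log T$, it is therefore dominated by an integrable variable for $T\ge2$. Fatou's lemma and its reverse form give the bounds on $R_T$. ∎

### B.3 Proofs of Corollary 3.5 and Theorem 3.6

*Proof of Corollary 3.5.* A close rival loses to arm $1$ and to at most one other arm. If there are $m$ close rivals, then $\binom m2\le m$, so $m\le3$. There are thus at most six exceptional pairs, each with $r_{ij}A_{ij}\le\alpha/\Delta^2$.

For $0<x<1/2$, the series

$$
D_{\mathrm{KL}}(\tfrac12+x\,\|\,\tfrac12)=\sum_{s\ge1}\frac{(2x)^{2s}}{2s(2s-1)}
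$$

shows that the divergence divided by $x^2$ increases strictly from $2$ to $4\log2$. Hence

$$
\frac1{4\log2}<B_e\Delta_e^2<\frac12, \tag{8}
$$

and the lower end is approached as $\Delta_e\to1/2$. In particular, $1/\log2\le B_e\le1/(2\Delta^2)$. Finally, $\sum_jL_j=\binom K2$ gives $\sum_{j\ne1}r_{1j}=K/4$. The claim follows from Theorem 3.4. ∎

*Proof of Theorem 3.6.* Suppose that $i$ is not a close rival. Its tail pairs have at most $(B_e+o(1))\log t$ duels, so by (3) they are uncertified in late rounds. Thus $z_i(t)\le L$.

If $L=0$, this puts $i$ in $\mathcal C_t$ for all late $t$. In general, (6) does so in each late round with $\pi_t<1$, and only $\mathcal O(\log T)$ rounds have $\pi_t=1$. This proves part 1.

When $L=0$ there are at most three close rivals. So $|\mathcal C_T|\ge K-3$ eventually, and $|\mathcal C_T|=K$ eventually if there are none. Part 2 follows by bounded convergence.

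For part 3, let $L=0$. The empirical means of arm $1$ eventually exceed $1/2$, so no arm is certified against it for any $\alpha'$.

If $\alpha'\le1/(4\log2)$, then Theorem 3.4 and (8) give

$$
\liminf_{T\to\infty}\frac{n_{1j}(T)\,\Delta_{1j}^2}{\log T}>\alpha'\qquad(j\ne1).
$$

So arm $1$ is eventually certified against every other arm at level $\alpha'$, and it is the only possible output.

If $\alpha'>1/(4\log2)$, take an instance without close rivals, such as a winner above a regular tournament on five arms. Choose every $p_{1j}$ so close to $1$ that $B_{1j}\Delta_{1j}^2<\alpha'$. By Theorem 3.4, eventually no pair is certified at level $\alpha'$, and all arms tie. ∎

### B.4 Proof of Theorem 3.7

The close rivals are arms $2$ and $3$, so only the three pairs within $\{1,2,3\}$ remain to be determined. By Lemma B.2 and $p_{13}>p_{23}$, all but $o(\log T)$ rounds hosted by $2$ or $3$ have challenger $1$. In particular, $n_{23}(T)=o(\log T)$. Write $q_j(t)$ for the flip probability of $\{1,j\}$.

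**Both rivals host infinitely often.** Suppose that $i\in\{2,3\}$ does not. Then all late duels of $\{1,i\}$ require flips. There are infinitely many, so $\sum_tq_i(t)=\infty$ by (4). By (3) and (5), $i\in\mathcal C_t$ in all late rounds. Flipping only $\{1,i\}$ makes $i$ a minimizer of the sampled losses. So $i$ hosts with probability at least $\gamma q_i(t)/K$, which contradicts (4).

**Negligible rounds.** By (F3), arms $j\ge4$ host $o(\log T)$ rounds. Each tied arm hosts with probability at least $1/K$, so these arms also tie for host in only $o(\log T)$ rounds.

By (F1) and (F2), only $o(\log T)$ rounds have host-selection samples that flip some $\{1,j\}$ together with another pair meeting $\{1,2,3\}$.

We ignore both kinds of rounds below. By (4), this changes conditional probabilities by amounts whose sum up to $T$ is $o(\log T)$.

**Hosting rates.** Arm $3$ can now host only if $\{1,3\}$ is flipped. By (5) and Theorem 3.4, $n_{13}(T)/\log T\to B_{13}$. Hence $3\in\mathcal C_t$ in late rounds.

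Suppose that $2\in\mathcal C_t$. In host selection, a flip of $\{1,3\}$ ties arms $1,2,3$. A flip of $\{1,j\}$ with $j\ge4$ ties arms $1,2$. Also, by (7), arm $1$ hosts and is challenged by $j\ne1$ with probability $(1-o(1))q_j(t)$.

Call a round *extra* if arm $2$ hosts although the host-selection samples do not flip $\{1,2\}$. Up to errors with sum $o(\log T)$, the conditional probabilities when $2\in\mathcal C_t$ are as follows.

| Event | Probability |
|---|---|
| duel of $\{1,j\}$, $j\ge4$ | $q_j(t)$ |
| duel of $\{1,3\}$ | $\frac43q_3(t)$ |
| extra round | $\frac13q_3(t)+\frac12\sum_{j\ge4}q_j(t)$ |

So an extra round has a quarter of the probability of a duel of $\{1,3\}$, plus half the probability of a duel of some $\{1,j\}$ with $j\ge4$. There is no extra round when $2\notin\mathcal C_t$.

By (4) and the limits already proved, uniformly in $t'\le T$,

$$
\#\{\text{extra rounds in }(t',T]\}\le h\log(T/t')+o(\log T). \tag{9}
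$$

Equality holds up to $o(\log T)$ if $2\in\mathcal C_t$ throughout the interval.

**The limit.** In both choices of $t'$ below, take a fixed late round if no later round qualifies.

First let $t'\le T$ be the last round with $2\notin\mathcal C_{t'}$. By (3) and the equality case of (9),

$$
n_{12}(T)\ge A_{12}\log t'+h\log(T/t')-o(\log T)\ge\big(\min\{A_{12},h\}-o(1)\big)\log T.
$$

Next let $t'\le T$ be the last round with $n_{12}(t')\le(1+\varepsilon)B_{12}\log t'$. By Lemma B.1(b), all later duels of $\{1,2\}$ up to $T$ occur in extra rounds. So (9) gives

$$
n_{12}(T)\le\big(\max\{(1+\varepsilon)B_{12},h\}+o(1)\big)\log T.
$$

Let $\varepsilon\to0$. Theorem 3.4 confines all limit points of $n_{12}(T)/\log T$ to $[B_{12},A_{12}]$, so the limit is $\mu$. The regret formula follows by dominated convergence, as in Step 5 of Appendix B.2. ∎
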